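# CONSTANT-FACTOR CONSECUTIVE ONES AUGMENTATION OF MINOR-FREE MATRICES WITH DISTINCT ROWS

Claude

*Autonomous unpublished manuscript*

**Abstract.** The CONSECUTIVE ONES MATRIX AUGMENTATION problem asks for the least number of zeros that must become ones before the columns of a matrix can be ordered with the ones of each row consecutive. We give a randomized polynomial time algorithm whose expected number of added ones is within a constant factor of the minimum, provided that the row–column incidence graph excludes a fixed minor and the rows are distinct or repeated a bounded number of times. The guarantee concerns the added ones alone, which may be very few compared with the ones already present. The same method approximates the number of added edges in INTERVAL COMPLETION within an expected constant factor for all graphs that exclude a fixed minor, and in particular for planar graphs.

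**Key words.** consecutive ones property, sparse matrix storage, approximation algorithms, asteroidal triples, excluded minors, interval completion

A simple way to store a sparse matrix is to keep, of each row, the segment from its first nonzero to its last. The zeros inside these segments are wasted space, and their number depends on the order of the columns. Minimizing it is the CONSECUTIVE ONES MATRIX AUGMENTATION problem, which is NP-hard (cf. [2]).

Veldhorst [19] asked for a polynomial time algorithm that comes within a constant factor of the optimum storage. He proved that on-line column insertion cannot achieve this, even with certain preprocessors and mixers, and he named the restriction to special classes of matrices as another direction to explore. Some restriction is now known to be necessary unless P = NP (cf. [1]).

In this paper we obtain a constant factor for matrices whose incidence graph excludes a fixed minor and whose rows are repeated a bounded number of times. The element–node incidence matrices of planar meshes are of this kind. So are the matrices in the main theorem of [19], whose incidence graphs consist of disjoint cycles and one extra vertex joined to two of them. Moreover, our criterion is stricter than that of [19], where all stored elements are counted. We count only the stored zeros. If a matrix has $N$ ones and can be stored with $k$ zeros, the former criterion allows $O(N+k)$ zeros, while we store $O(k)$.

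In § 1 we fix the notation and review earlier results. In § 2 we show that, for sparse matrices, the stricter criterion reduces to the weaker one on a submatrix with $O(k)$ ones. In § 3 we show how to order the columns once all obstructions to the consecutive ones property have been hit, and we derive the main theorem (Theorem 3.6). In § 4 we extend the result to interval completion and give bounds for individual columns. The constants are large, and we have not tried to reduce them.

## 1. Consecutive ones property.

### 1.1. Orders and storage.

Let $A$ be a $\{0,1\}$-matrix with column set $V$. We identify a row with the set of columns in which it has a one. Zero rows are discarded, and equal rows are counted separately. The *span* of a row in an order of $V$ is the interval from its first column to its last.

DEFINITION 1.1. For a column $b$, $ones(b)$ is the number of rows that contain $b$. For an order $\pi$, $store_\pi(b)$ is the number of rows whose span contains $b$, and $zeros_\pi(b)=store_\pi(b)-ones(b)$. Further,

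$$ones(A)=\sum_b ones(b),\qquad aug(A)=\min_\pi\sum_b zeros_\pi(b),\qquad optstore(A)=ones(A)+aug(A).$$

Thus $aug(A)$ is the optimum of the augmentation problem. $A$ has the *consecutive ones property for rows* (COR-property) if $aug(A)=0$.

DEFINITION 1.2. The *incidence graph* of $A$ is the bipartite graph joining each row to its columns. $A$ is *$K_h$-minor-free* if this graph has no $K_h$ minor. For $s\ge2$, $A$ is *$s$-sparse* if no $s$ rows have $s$ columns in common and no row occurs more than $s$ times.

A $K_h$-minor-free matrix in which no row occurs more than $r$ times is $\max(h,r)$-sparse, because $K_{h,h}$ has a $K_h$ minor.

### 1.2. Obstructions.

Paths are taken in the incidence graph. A path is *$b$-free* if none of its rows contains the column $b$. The *$b$-components* are the classes of $V\setminus\{b\}$ under connection by $b$-free paths.

DEFINITION 1.3. Three distinct columns form an *asteroidal triple* if, for each of them, say $b$, the other two are joined by a $b$-free path $P_b$. A choice of these three paths determines an *obstruction*: the set of zero entries $(e,b)$ with $b$ in the triple and $e$ a row of $P_b$.

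THEOREM 1.1 (cf. [18], [3]). *$A$ has the* COR*-property if and only if it has no asteroidal triple. In that case an order without stored zeros can be found in polynomial time.*

Every order stores an entry of every obstruction. Indeed, if $b$ is the middle column of the triple, then some row of $P_b$ has columns on both sides of $b$.

We need the following decomposition theorem.

THEOREM 1.2 (cf. [12], [7]). *For each $h$ there is a $\beta$ with the following property. Given a $K_h$-minor-free graph with nonnegative edge lengths and a number $L>0$, one can sample in polynomial time a partition of the vertices such that vertices in the same part have distance at most $L$, and each ball of radius $r$ lies in one part with probability at least $1-\beta r/L$.*

We also use that linear programs with a polynomial time separation procedure can be solved, and submodular functions minimized, in polynomial time (cf. [9]).

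### 1.3. Earlier approximation results.

Most earlier work concerns graphs. If each row has two ones, total storage is the cost of a linear arrangement plus the number of edges. For minimum linear arrangement, and for the *total* number of edges of an interval supergraph, Rao and Richa [15] obtained the ratio $O(\log n)$ in general and $O(\log\log n)$ for planar graphs. The general ratio was lowered to $O(\sqrt{\log n}\log\log n)$ (cf. [5], [8]).

Janfaza and Qaempanah [11] recently reached $O(\sqrt{\log n})$ for linear arrangement. Their reduction to Min UnCut also controls the excess over the number of edges, which is our $aug$, but it works on pairs of vertices and does not preserve planarity. Sheng, Bai and Xiao [17] gave a parameter-preserving reduction from interval completion to odd cycle transversal. We know of no published constant factor for the added ones of planar matrices or for the added edges of planar graphs.

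Bonnet [1] proved that every constant factor is NP-hard for linear arrangement and for interval completion of cubic graphs. The edge–vertex incidence matrices of these graphs are 2-sparse. Hence sparsity alone cannot replace the excluded minor in our results.

## 2. From stored zeros to stored elements.

A constant factor for total storage permits waste in every column. We avoid this by placing all but $O(aug(A))$ columns without any waste. The first lemma extends Theorem 1.1 to a subset of the columns. Its asteroidal triples are those of the whole matrix, so their paths may leave $U$.

LEMMA 2.1. *If $U\subseteq V$ contains no asteroidal triple of $A$, then one can find in polynomial time an order $\pi$ of $V$ with $zeros_\pi(u)=0$ for all $u\in U$.*

*Proof.* A $b$-component $Q$ is connected by rows contained in $Q$. Therefore

(1) if $b'\notin Q$, then $Q$ is contained in a $b'$-component.

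Form a matrix $A'$ with column set $U$ and a row $Q\cap U$ for each $u\in U$ and each $u$-component $Q$. By (1), columns joined by a $u$-free path of $A'$ are joined by a $u$-free path of $A$. So $A'$ has no asteroidal triple. Theorem 1.1 gives an order $u_1,\dots,u_r$ of $U$ in which all sets $Q\cap U$ are intervals. In particular, no $u_i$-component contains members of $U$ on both sides of $u_i$.

Let $L_i$ be the union of the $u_i$-components that contain some $u_j$ with $j<i$. Such a component avoids $u_{i+1}$, so by (1) it lies in $L_{i+1}$. Hence $L_i\cup\{u_i\}\subseteq L_{i+1}$. As $u_i\notin L_i$, there is an order of $V$ in which $L_i$ is exactly the set of predecessors of $u_i$, for every $i$. A row that does not contain $u_i$ lies in one $u_i$-component, and thus on one side of $u_i$. □

A *gap* of this order is a maximal run of columns outside $U$. Permuting columns within gaps does not change the predecessors of any $u\in U$, so it preserves the conclusion of the lemma. Consequently, in each order so obtained,

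(2) a row that is not contained in a given gap, but whose span meets it, contains one of the at most two columns of $U$ next to that gap.

For $W\subseteq V$, let $A[W]$ consist of the columns of $W$ and the rows contained in $W$.

LEMMA 2.2. *Let $U$ be as in Lemma 2.1, with $ones(u)\le\Delta$ for all $u\in U$. Let $W=V\setminus U$ and let $\sigma$ be an order of $A[W]$. Then one can find in polynomial time an order $\pi$ of $A$ with no stored zeros in $U$ and*

$$zeros_\pi(b)\le zeros_\sigma(b)+2\Delta\qquad(b\in W).$$

*Proof.* Take the order of Lemma 2.1 and sort each gap by $\sigma$. If a row inside the gap of $b$ has a stored zero in $b$, it has one under $\sigma$ as well. By (2), at most $2\Delta$ other rows have $b$ in their span. □

Columns with many ones cannot be put in $U$. In a sparse matrix, however, they force stored zeros nearby.

LEMMA 2.3. *If $A$ is $s$-sparse, then $\sum_b\max(0,\,ones(b)-s^3)\le 2s\cdot aug(A)$.*

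*Proof.* Fix an optimum order, and let $I_b$ be the set of columns at distance less than $s$ from $b$. Consider a row $e\ni b$ without a stored zero in $I_b$. Let $J$ be its maximal run of ones through $b$.

If $|J|\ge s$, then $e$ contains one of the at most $s$ intervals of length $s$ through $b$. Each of these lies in fewer than $s$ rows. If $|J|<s$, then the columns next to $J$ belong to $I_b$, so $e=J$. There are at most $s(s-1)/2$ such intervals, and each occurs at most $s$ times as a row.

Altogether there are at most $s^3$ such rows $e$. So $ones(b)-s^3$ is at most the number of stored zeros in $I_b$. Each stored zero is counted for fewer than $2s$ columns $b$. □

THEOREM 2.4. *Given an $s$-sparse matrix $A$, one can find in polynomial time a set $W$ such that*

(i) $optstore(A[W])\le 6s^3\,aug(A)$;

(ii) *any order of $A[W]$ with $z$ stored zeros can be turned in polynomial time into an order of $A$ with at most $z+16s^3\,aug(A)$ stored zeros.*

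*Proof.* Let $k=aug(A)$. Choose a maximal family of disjoint asteroidal triples. An optimum order stores a zero in a column of each, so there are at most $k$ of them. Let $W$ consist of their columns and all columns with more than $2s^3$ ones.

By Lemma 2.3, $|W|\le4k$ and $ones(A[W])\le s^3|W|+2sk\le5s^3k$. Since $aug(A[W])\le k$, (i) follows. The set $V\setminus W$ contains no asteroidal triple, so Lemma 2.2 with $\Delta=2s^3$ gives (ii). □

For incidence matrices of simple graphs, a related linear kernel is due to Gutin, Rafiey, Szeider and Yeo [10].

## 3. A positive result.

It remains to order $A[W]$. Hitting all obstructions of a matrix is a covering problem, but turning the chosen zeros into ones may create new obstructions. The next theorem shows that this costs only a constant factor in storage. It holds for arbitrary matrices.

DEFINITION 3.1. A *separating system* assigns to each column $b$ a set $F_b$ of rows such that

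(i) $F_b$ includes every row that contains $b$;

(ii) among any three distinct columns there is one, say $b$, such that every path between the other two uses a row of $F_b$.

THEOREM 3.1. *There is an absolute constant $C$ such that, given a matrix and a separating system, one can find in polynomial time an order $\pi$ with $store_\pi(b)\le C|F_b|$ for every column $b$.*

### 3.1. Refinements.

A set $S$ *splits* a row if the row has columns both inside and outside $S$. To *refine* a set $B$ of columns is to replace it by an ordered partition $B_1,\dots,B_q$, dropping empty parts. If each $B_1\cup\dots\cup B_i$ splits at most $w$ of the rows contained in $B$, we *charge* $w$ to every column of $B$.

Refining $V$ until only singletons remain produces an order $\pi$, and

(3) $store_\pi(b)$ is at most twice the total charge of $b$, plus the number of rows equal to $\{b\}$.

To see this, let $e\ne\{b\}$ have $b$ in its span, and let $B$ be the last set containing $e\cup\{b\}$. Suppose $b$ goes to the part $B_i$. Then $e\not\subseteq B_i$, and $e$ lies neither wholly before nor wholly after $B_i$. So it is split by the prefix ending at $B_{i-1}$ or by the one ending at $B_i$.

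For a set $X\subseteq V$ and $b\in Y\subseteq X$, let $out_b(Y)$ be the number of rows of $F_b$ that are contained in $X$ but not in $Y$.

PROPOSITION 3.2. *Every $X\subseteq V$ with $|X|\ge2$ can be divided in polynomial time, by successive refinements, into proper subsets such that a column $b$ ending in the subset $Y$ is charged $O(out_b(Y))$.*

Theorem 3.1 follows by applying Proposition 3.2 to $V$ and then recursively to the subsets. The rows of $F_b$ counted at different stages are different, and none equals $\{b\}$, so (3) gives the bound. Paying for a partition by the part of a lower bound that it removes is an idea from [15].

We now fix $X$ and *disregard all rows not contained in $X$*. If $X$ is disconnected, we refine it into its components at no charge. So assume that it is connected.

For $S\subseteq B\subseteq X$, let $d_B(S)$ be the number of rows that meet both $S$ and $B\setminus S$, and put $d=d_X$. The functions $d_B$ and $out_b$ are submodular, so the minimizations over subsets below take polynomial time.

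Two columns of $X$ are in the same *$b$-class* if a path without rows of $F_b$ joins them. A row that meets two $b$-classes belongs to $F_b$. Among three distinct columns there is one, $b$, for which the other two lie in different $b$-classes.

The construction passes through the levels $t=1,4,16,\dots$. We put

$$\gamma=\tfrac1{48},\qquad K=6400,\qquad \tau=t/200,\qquad\text{so that } K\tau=32t.$$

Weights on columns are nonnegative and are extended additively to sets.

DEFINITION 3.2. A set $Y$ is *$t$-paid* if $K\,out_b(Y)\ge t/2$ for all $b\in Y$. A set $B$ is *$t$-pinned* by a weight $\nu$ if the function $m(Y)=d(Y)+\nu(Y)$ satisfies $m(B)\le200t$ and

$$m(Y)+K\,out_b(Y)\ge t\qquad\text{whenever } b\in Y\subseteq B.$$

A paid set can afford a charge of $O(t)$. A pinned set is one on which we continue at level $t$. Subsets of paid sets are paid. If $B$ is $t$-pinned, then so is each subset $B'$ with $m(B')\le200t$, and

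(4) every unpaid $Y\subseteq B$ has $m(Y)>t/2$.

### 3.2. A chain of cuts.

Let $\mu$ be a probability distribution on $B$. A column $b\in B$ is *centered* if some $b$-class $Q_b$ has $\mu(Q_b)\ge1-\gamma$. Otherwise it is *spread*. The next lemma deals with the centered columns.

LEMMA 3.3. *Given $B$, $\mu$ and $t$, one can find in polynomial time*

(i) *a set $Z\subseteq B$ with $d_B(Z)\le\tau$ and $\mu(Z)\le\frac12$,*

(ii) *an ordered partition $B_1,\dots,B_q$ of $B$ with $d_B(B_1\cup\dots\cup B_i)\le32t$ for all $i$,*

(iii) *weights $p_i$ on $B_i$ with $p_i(B_i)\le32t$,*

*such that, whenever $b\notin Z$ is centered and $b\in Y\subseteq B_i$,*

$$d(Y)+p_i(Y)+K\,out_b(Y)\ge4t.\tag{5}$$

*Proof.* For centered $a,b$, put $\chi(b,a)=1$ if $a=b$ or $a\notin Q_b$, and $\chi(b,a)=0$ otherwise.

*Claim.* Each nonempty set $R$ of centered columns carries a distribution $y'$ with $\sum_a\chi(b,a)y'(a)\ge\frac16$ for all $b\in R$.

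*Proof of Claim.* Take any three members of $R$. One of the six values of $\chi$ between them is 1. This is clear if two coincide, and otherwise it follows from Definition 3.1(ii). Drawing the three independently from a distribution $\lambda$ gives $\sum_{a,b}\lambda(b)\chi(b,a)\lambda(a)\ge\frac16$. As this holds for every $\lambda$, the minimax theorem yields $y'$, and linear programming finds it. This proves the claim.

*Choice of $Z$.* Starting with $y=0$, we maintain a weight $y$ such that

$$y(S)\le d_B(S)+2\tau\mu(S)\qquad(S\subseteq B).\tag{6}$$

By submodularity, the sets with equality are closed under union. Let $Z$ be the largest, and let $R$ be the set of centered columns outside $Z$. While $R\neq\emptyset$ and $y(B)<\tau$, add to $y$ the largest multiple of $y'$ that preserves (6) and $y(B)\le\tau$, and update $Z$ and $R$.

$Z$ never shrinks, and it grows in each step that does not reach $y(B)=\tau$. So there are at most $|B|$ steps. At the end $d_B(Z)+2\tau\mu(Z)=y(Z)\le\tau$, which gives (i).

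If $R=\emptyset$, the trivial partition with weight zero will do. Otherwise $y(B)=\tau$, and each remaining $b\in R$ belonged to $R$ in every step. Hence

$$\sum_a\chi(b,a)y(a)\ge\tau/6\qquad(b\in R).\tag{7}$$

*Choice of the partition.* Consider flows along paths, possibly of length zero, whose columns lie in $B$. Give each row capacity 1. By (6) and the max-flow min-cut theorem, there is a flow that delivers $y$ from a supply $x\le2\tau\mu$ with $x(B)=\tau$. Fix this $x$.

With row capacities $w$, a flow from $x$ to $y$ exists if and only if

$$y(S)-x(S)\le\sum\{w(e): e\text{ meets } S \text{ and } B\setminus S\}\qquad(S\subseteq B).\tag{8}$$

Start with $w=1$. Taking the rows one at a time, lower $w(e)$ as far as (8) permits, but not below $1/K$. Call $S$ *tight* if it has equality in (8) for the final $w$. Each row with $w(e)>1/K$ meets both $S$ and $B\setminus S$ for some tight $S$.

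The tight sets include $\emptyset$ and $B$, and they are closed under union and intersection (cf. [14]). Take a maximal chain $\emptyset=S_0\subset\dots\subset S_q=B$ of tight sets, and put $B_i=S_i\setminus S_{i-1}$. Every tight $S$ is a union of parts $B_i$, since otherwise some $S_{i-1}\cup(S\cap S_i)$ would extend the chain. A tight $S$ also has $d_B(S)/K\le y(S)-x(S)\le\tau$, which gives (ii).

*Choice of the weights.* Fix a flow from $x$ to $y$ with capacities $w$, decomposed into paths. Let $S$ be tight. Equality in (8) implies that each step of a path through a row meeting both $S$ and $B\setminus S$ goes from $B\setminus S$ into $S$. This has two consequences:

(a) the columns of a path that lie in $B_i$ are consecutive on that path;

(b) a step between two columns of $B_i$ uses a row of capacity $1/K$.

Let $p_i(v)$ be $K$ times the flow on the paths whose first column in $B_i$ is $v$. Then (iii) holds.

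Now let $b\in R$ and $b\in Y\subseteq B_i$, and let $\varphi$ be the flow on the paths that meet $Y$. By (a), such a path either has its first column of $B_i$ in $Y$, or steps from $B_i\setminus Y$ into $Y$. By (b),

$$K\varphi\le p_i(Y)+d(Y).$$

At most $2\tau\gamma=\tau/24$ of the flow starts outside $Q_b$. By (7), at least $\tau/8$ therefore starts in $Q_b$ and ends at $b$ or outside $Q_b$. If such a path avoids $Y$, it leaves $Q_b$ through a row of $F_b$ that is not contained in $Y$. Capacities are at most 1, so

$$\varphi\ge\tau/8-out_b(Y).$$

Since $K\tau/8=4t$, the two inequalities give (5). □

### 3.3. Passing to the next level.

A spread column that causes trouble will provide a balanced cut for $\mu$. As in the treewidth algorithm of [16], we use such cuts to descend to smaller sets while keeping their boundaries bounded.

LEMMA 3.4. *A $t$-pinned set $B$ can be refined in polynomial time, at a charge of $O(t)$ per column, into sets that are each $t$-paid or $4t$-pinned by a new weight.*

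*Proof.* We grow a binary tree of subsets of $B$ with root $B$. Paid sets are leaves. Every unpaid set $D$ in the tree will satisfy $m(D)\le200t$, and is processed as follows.

Restrict $\nu$ to $D$. For each row split by $D$, add one unit to one of its columns in $D$. The total is $m(D)$, which is positive by (4). Divide by it to obtain a distribution $\mu$. If $D'\subseteq D$, a row split by $D'$ either meets $D\setminus D'$ or has put its unit in $D'$. Thus

$$m(D')\le\mu(D')\,m(D)+d_D(D').\tag{9}$$

Apply Lemma 3.3 to $B$ and $\mu$, and take the first of the following cases that applies.

*Case 1. $Z$ and $B\setminus Z$ are both unpaid.* Discard the tree, refine $B$ into these two sets, and start the procedure afresh on each. We have $m(Z)+m(B\setminus Z)\le m(B)+2\tau$. By (4), both sets have $m\le m(B)-\tau$, so they are $t$-pinned. Each such restart charges $\tau$, and therefore all restarts together charge a column at most $200t$.

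*Case 2. $Z$ is unpaid and $B\setminus Z$ is paid.* Give $D$ the children $D\cap Z$ and $D\setminus Z$. The first is nonempty because $D$ is unpaid, and the second because $\mu(Z)\le\frac12$. The second is paid. At most $\tau$ rows meet both. We call this division *cheap*.

In the remaining cases $Z$ is paid. We use the fact that a partition of $D$ into parts of measure at most $1-\gamma$ can be merged into two such parts. For one side take a part of measure at least $\gamma$ or, if there is none, a union of parts with measure between $\gamma$ and $2\gamma$.

*Case 3. For some spread $b\in B$, fewer than $4t/K$ rows of $F_b$ meet $D$.* Partition $D$ by the $b$-classes and merge the parts into two children. At most $4t/K\le\tau$ rows meet both. This division is also called *cheap*.

*Case 4. Some spread $b$ and some $Y$ with $b\in Y\subseteq B$ violate*

$$d(Y)+8t\,\mu(Y)+K\,out_b(Y)\ge4t.\tag{10}$$

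Then $\mu(Y)<\frac12$. Partition $D$ into $D\cap Y$ and the intersections of $D\setminus Y$ with the $b$-classes, and merge these into two children. A row that meets both children is either split by $Y$, or is a row of $F_b$ disjoint from $Y$. So there are at most $d(Y)+out_b(Y)<4t$ such rows. We call this division *expensive*.

*Case 5. None of the above applies.* Stop growing the tree.

In Cases 2–4 an unpaid child $D'$ has $\mu(D')\le1-\gamma$. By (9), $m(D')\le(1-\gamma)200t+4t\le200t$, as required. After a cheap division, (4) and (9) give more:

$$m(D')\le m(D)-\gamma t/2+\tau\le m(D)-\tau.$$

Hence a subtree containing only cheap divisions has depth at most $200t/\tau$. Used as refinements, its divisions charge a column at most $200t$.

All divisions are proper, so the tree has fewer than $2|B|$ nodes. Suppose that Case 1 does not occur. If the tree is completed with only cheap divisions, it refines $B$ into paid sets and we are done. Otherwise we choose a node $D$ and a set $D_0$ as follows.

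(a) If Case 5 occurred, $D$ is the node at which it occurred, and $D_0=\emptyset$.

(b) If the tree was completed, $D$ is a deepest node with an expensive division, and $D_0=D$.

Let $\mu$, $Z$, $B_i$ and $p_i$ be the data computed at $D$. In both situations $Z$ is paid, and (10) holds for all spread $b$ and all $Y$ with $b\in Y\subseteq B\setminus D_0$. In (a) this is because Case 4 did not apply. In (b), a row that meets $D$ is not contained in $Y$, so $K\,out_b(Y)\ge4t$ because Case 3 did not apply.

Refine $B$ into $Z$, $D_0\setminus Z$ and the remainder, at charge at most $\tau+200t$. Refine $D_0\setminus Z$ by the subtree of $D$, at charge at most $204t$. The resulting sets are paid. Finally refine the remainder into the sets $B_i'=B_i\setminus(Z\cup D_0)$, at charge at most $32t$.

Give $B_i'$ the weight $\nu'=p_i+8t\mu$, rounded up in each column to a multiple of $1/|X|$. The rounding keeps the numbers short. Then

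$$d(B_i')\le d(B)+64t+\tau+d(D_0)\le465t,\qquad \nu'(B_i')\le41t,$$

and the sum is less than $200\cdot4t$. For $b\in Y\subseteq B_i'$ we have $d(Y)+\nu'(Y)+K\,out_b(Y)\ge4t$, by (5) if $b$ is centered and by (10) if it is spread. So $B_i'$ is $4t$-pinned.

There are fewer than $|B|$ restarts in all, so the running time is polynomial. □

*Proof of Proposition 3.2.* As $X$ is connected, a unit weight on any column makes it 1-pinned. At level $t$ we treat each $t$-pinned set $B$ in two steps.

First we split off, as final singletons, all $b\in B$ for which $\{b\}$ is not $t$-paid. By Definition 3.1(i), such a column has $d(\{b\})\le out_b(\{b\})<t/4$. By (4), $\nu(b)>d(\{b\})$. Hence this step charges at most $\nu(B)\le200t$ and does not increase $m(B)$, so the rest of $B$ is still $t$-pinned.

Then we apply Lemma 3.4 to the rest. Its paid sets are final, and the others pass to level $4t$. Once $t$ exceeds $2K$ times the number of rows, no singleton is paid and the process ends.

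A column $b$ whose final set $Y$ is formed at level $t$ has been charged $O(1+4+\dots+t)=O(t)$. If $Y$ is paid, $K\,out_b(Y)\ge t/2$. Otherwise $Y=\{b\}$ was split off in the first step. This cannot happen at level 1, since $X$ is connected. So $\{b\}$ was $(t/4)$-paid, and $K\,out_b(Y)\ge t/8$. In both cases the charge is $O(out_b(Y))$. Since $out_b(X)=0$, we also have $Y\ne X$. □

This completes the proof of Theorem 3.1.

### 3.4. The main theorem.

We find a separating system by rounding a covering program. Its constraints are related to the betweenness formulation of linear arrangement (cf. [4]).

PROPOSITION 3.5. *For each $h$ there is a randomized polynomial time algorithm that finds, for every $K_h$-minor-free matrix $A$, an order of expected total storage $O_h(optstore(A))$.*

*Proof.* Assign numbers $z(e,b)\ge0$ to the zero entries so that every obstruction has total at least 1 and $\sum z$ is minimum. Violated constraints are found by shortest path computations. By § 1.2, $\sum z\le aug(A)$.

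For each column $b$, delete the rows containing $b$ from the incidence graph. Give length $z(e,b)/2$ to the edges at each remaining row $e$, and apply Theorem 1.2 with $L=\frac14$. Let $F_b$ consist of the rows containing $b$ and the rows whose columns do not lie in one part. The columns of $e$ lie in the ball of radius $z(e,b)/2$ around $e$. Hence

$$\mathbf E\sum_b|F_b|\le ones(A)+2\beta\cdot aug(A).$$

Two columns joined by a path that avoids $F_b$ lie in one part. They are therefore joined by a $b$-free path of length at most $\frac14$. A triple violating Definition 3.1(ii) would thus give an obstruction of total at most $\frac34$. So $(F_b)$ is a separating system, and Theorem 3.1 applies. □

THEOREM 3.6. *For all $h$ and $r$ there are a constant $c$ and a randomized polynomial time algorithm with the following property. Given a $K_h$-minor-free matrix $A$ in which no row occurs more than $r$ times, the algorithm returns a column order whose expected number of stored zeros is at most $c\cdot aug(A)$.*

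*Proof.* $A$ is $\max(h,r)$-sparse. Compute $W$ by Theorem 2.4. The matrix $A[W]$ is $K_h$-minor-free. By Proposition 3.5 and Theorem 2.4(i), we can order it with expected total storage $O(aug(A))$. Now apply Theorem 2.4(ii). □

*Remark.* The condition on repeated rows holds with $r=1$ for the clean matrices of [19]. It also holds, with $r=h$, for every $K_h$-minor-free pattern of a matrix of full row rank. There a row with $j$ ones occurs at most $j$ times, and fewer than $h$ times if $j\ge h$. We do not know whether the condition can be dropped.

Taking the edges of a graph as rows, we obtain:

COROLLARY 3.7. *For simple graphs that exclude a fixed minor, the minimum of $\sum_{uv}(|\pi(u)-\pi(v)|-1)$ over linear arrangements $\pi$, where the sum ranges over the edges, can be approximated within an expected constant factor in randomized polynomial time.*

## 4. Extensions.

### 4.1. Interval completion.

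INTERVAL COMPLETION asks for the least number of edges whose addition makes a graph an interval graph. For the graph of a symmetric matrix, this is the least number of zeros below the diagonal that the envelope storage scheme must keep (cf. [6]). Here no condition besides the excluded minor is needed.

THEOREM 4.1. *For each $h$ there is a randomized polynomial time algorithm that, given a $K_h$-minor-free graph $G$, finds an interval supergraph with an expected number of $O_h(k)$ added edges, where $k$ is the minimum.*

We cannot simply apply Theorem 3.6 to the matrix of vertices and maximal cliques. The graph $K_{2,n}$ needs one added edge, but that matrix needs $\Omega(n)$ added ones. We therefore first join vertices that have many common neighbors.

*Proof.* All constants depend only on $h$. There is an integer $\delta\ge1$ such that every simple $p$-vertex minor of $G$ has at most $\delta p$ edges (cf. [13]). So $G$ has an orientation with outdegrees at most $2\delta$, and its cliques have at most $2\delta+1$ vertices. Put

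$$\delta'=\delta+2\delta^2+2\delta^3,\qquad\omega=2\delta'+1.$$

Obtain $G'$ from $G$ by joining all nonadjacent pairs that have more than $\omega$ common neighbors in $G$.

*Claim 1.* Every vertex set $X$ spans at most $\delta'|X|$ edges of $G'$.

*Proof of Claim 1.* Since $\omega>4\delta$, each new edge $uv$ inside $X$ can be assigned a common neighbor $w$ whose arcs to $u$ and $v$ both leave $w$. A vertex is assigned at most $2\delta^2$ times. At most $|X|$ assigned vertices lie in $X$. Contract each assigned vertex outside $X$ into an end of one of the new edges assigned to it. This produces a minor on $X$ with a different edge for each such vertex, so there are at most $\delta|X|$ of them. Adding the at most $\delta|X|$ edges of $G$ proves the claim.

It follows that cliques of $G'$ have at most $\omega$ vertices, that each $X$ contains $O(|X|)$ nonempty cliques of $G'$, and that these can be listed in polynomial time. Let $M$ be the incidence matrix whose rows are the vertices and whose columns are the maximal cliques of $G'$.

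Fix an optimum interval supergraph $H$ of $G$, with closed intervals $I_v$. Call a column of $M$ *good* if it is also a maximal clique of $H$, and *bad* otherwise.

*Claim 2.* Three good columns do not form an asteroidal triple of $M$.

*Proof of Claim 2.* Each good column is the set of all vertices whose intervals contain some point. Let $Q$ be the column with the middle point $p$. A $Q$-free path between the other two gives a walk in $G'-Q$ from a vertex left of $p$ to a vertex right of $p$. Some edge of this walk has its ends on opposite sides of $p$. It is not an edge of $G$, so its ends have more than $\omega$ common neighbors in $G$. All of these belong to $Q$, contradicting $|Q|\le\omega$.

*Claim 3.* $G'$ has $O(k)$ edges outside $G$, and $M$ has $O(k)$ bad columns.

*Proof of Claim 3.* Let $T$ be the set of ends of the $k$ edges added in $H$. Let $X_1$ consist of $T$ and all vertices with more than $2\delta$ $G$-neighbors in $T$. The edge bound for $G$ gives $|X_1|\le2|T|\le4k$.

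Let $uv$ be an edge of $G'$ outside $G$. If it is in $H$, then $u,v\in T$. If not, the common $G$-neighbors of $u$ and $v$ form a clique of $H$. Those outside $T$ form a clique of $G$, so there are at most $2\delta+1$ of them. More than $2\delta$ then lie in $T$, and again $u,v\in X_1$. Claim 1 now gives the first assertion. It also follows that a vertex outside $X_1$ has the same neighbors in $G$, $G'$ and $H$.

Call a pair *disputed* if it is an edge of exactly one of $G'$ and $H$. There are $O(k)$ disputed pairs. Each lies in $X_1$ and has at most $\omega$ common $G$-neighbors outside $T$. Add these neighbors to $X_1$ to obtain a set $X_2$ of size $O(k)$.

Let $Q$ be bad and $x\in Q\setminus X_1$. If $Q$ is not a clique of $H$, it contains a disputed pair, and $x$ is a common neighbor of that pair. Otherwise some $y\notin Q$ is adjacent in $H$ to all of $Q$. As $Q$ is maximal in $G'$, some pair $uy$ with $u\in Q$ is disputed, and again $x$ is a common neighbor. Thus every bad column lies in $X_2$, which contains $O(k)$ cliques. This proves the claim.

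Let $W$ be the union of a maximal family of disjoint asteroidal triples of $M$, and let $U$ be the set of other columns. By Claims 2 and 3, $|W|=O(k)$. Apply Lemma 2.1 to $U$. Call a vertex *inner* if its row lies in a single gap. The inner vertices induce a subgraph $G_0$ of $G$ with at most $\omega|W|=O(k)$ vertices.

*Claim 4.* One can find an interval supergraph $H_0$ of $G_0$ with an expected total of $O(k)$ edges.

*Proof of Claim 4.* Isolated vertices may be set aside. Let $M_0$ have the vertices of $G_0$ as rows and its edges as columns. Its incidence graph is a subdivision of $G_0$, so it excludes a fixed minor.

To bound $optstore(M_0)$, choose for each edge $uv$ a point of $I_u\cap I_v$ and sort the columns by these points. A column in the span of row $w$ then has both ends in the closed $H$-neighborhood of $w$. If that neighborhood contains $n_w$ vertices of $G_0$, the span has at most $\delta n_w$ columns. As $H$ has $O(k)$ edges on the vertices of $G_0$, we get $optstore(M_0)=O(k)$.

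Order $M_0$ by Proposition 3.5, and let the spans define $H_0$. Of two intersecting spans, one contains the first column of the other, and each column is first for at most two rows. So $H_0$ has at most twice as many edges as there are stored elements. This proves the claim.

Now represent the columns of $U$ and the gaps, in their order, by disjoint segments of the line. In the segment of each gap, place the intervals of its inner vertices according to $H_0$. Give every other vertex the convex hull of the segments that its row meets. Each edge of $G$ lies in a column of $M$, so the result is an interval supergraph of $G$.

Two intervals that intersect do so in a segment. If this is the segment of a column of $U$, both vertices belong to that column and are adjacent in $G'$. By Claim 3 this accounts for $O(k)$ added edges. There are at most $|W|$ gaps, and by (2) each is covered by at most $2\omega$ vertices that are not inner. The gaps therefore account for at most

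$$|E(H_0)|+2\omega|V(G_0)|+2\omega^2|W|$$

edges, which is $O(k)$ in expectation. □

### 4.2. Bounds for individual columns.

If the number of ones per column is bounded, §§ 2 and 3 give a quantitative form of Theorem 1.1. It requires no excluded minor.

THEOREM 4.2. *Let $A$ have at most $\Delta\ge1$ ones in each column. Let $S$ be a set of zero entries that meets every obstruction of $A$ and has $f_b$ entries in column $b$. Given $A$ and $S$, one can find in polynomial time an order $\pi$ with*

$$zeros_\pi(b)\le(2C+2)\,\Delta\,f_b\qquad\text{for every column } b.$$

*Proof.* Let $F_b$ consist of the rows containing $b$ and the rows $e$ with $(e,b)\in S$. A triple violating Definition 3.1(ii) would give an obstruction disjoint from $S$, so $(F_b)$ is a separating system. For the same reason, $U=\{b:f_b=0\}$ contains no asteroidal triple.

Restrict the order of Theorem 3.1 to $V\setminus U$ and apply Lemma 2.2. Columns of $U$ receive no stored zeros. Every other column has $f_b\ge1$ and receives at most $C(\Delta+f_b)+2\Delta\le(2C+2)\Delta f_b$. □

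For $S=\emptyset$ this is the nontrivial direction of Tucker's theorem. In general it shows that, for fixed $\Delta$, the obstructions present in the input determine the cost of augmentation up to a constant factor, in every column at once.
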